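# An Elementary Proof Of The Feng–Liu Convergence Criterion For Confining Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Liu stated that a continuous-time stochastic gradient algorithm approaches the critical set of its potential in probability exactly when the total gain is infinite and the effective noise, assumed to have a limit, tends to zero. We prove this by counting entrances into and exits from finitely many sets, with no appeal to large deviation theory or ergodic theory. The potential is assumed to be confining, with finitely many local minima and, in dimension at least two, finitely many critical values. The hypotheses as originally printed must be amended, and our version retains every case in which the printed statement is true.

## 1 Introduction

A standard continuous-time model of stochastic approximation is the SDE

$$dx_t=\eta(t)\big(-\nabla H(x_t)\,dt+\beta(t)\,dB_t\big), \tag{1}$$

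where $B_t$ is a Brownian motion in $\mathbb R^N$. The classical theory [11] requires $\int\eta=\infty$ and $\int\eta^2\beta^2<\infty$. Theorem 1 of Feng and Liu [7] says that, for convergence in probability to the critical set, the second condition can be replaced by $\beta\sqrt\eta\to0$, and that the resulting conditions are also necessary.

Their proof uses a time change from [6] to obtain a gradient flow with fading noise. The convergence of this process is the heart of the matter, and it is referred without details to the theory of Freidlin and Wentzell [8]. In that theory the noise level is a small constant parameter, whereas here it may fade arbitrarily slowly and irregularly. For necessity they invoke ergodicity and the positivity of transition densities. This raises a question: *can the criterion be proved directly from the basic facts of stochastic calculus?*

The other related results known to us cover only parts of the problem. Benaïm and Schreiber [3] allow arbitrarily slow decay but describe time averages. The ODE method [2, 10] gives almost sure convergence when the noise fades fast enough. Chiang, Hwang and Sheu [5] treat logarithmic schedules. Chan and Williams [4] and Appleby, Cheng and Rodkina [1] treat a single globally stable equilibrium.

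The proof below rests on one observation: a sequence enters a set at most once more often than it leaves it. Leaving a sublevel set of $H$ takes a push of fixed size from the noise. If the process is away from the local minima, an arbitrarily small push suffices to carry it down into a new sublevel set. Small pushes are far more likely than large ones, so little probability can remain away from the minima. The tools are Gronwall's inequality, the Gaussian maximal inequality, Itô's formula and the Cameron–Martin formula.

Several ingredients are borrowed. The time change is that of [6, 7]. Lemma 1 is a crude form of the two basic estimates of [8], and is proved here by the classical method. The series separating our two cases is essentially that of [1], and the first case follows the ODE method. Measuring time by such a series is Hajek's idea [9]; he proved the analogous convergence to local minima for finite annealing chains with decreasing temperature.

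Throughout, $\eta$ and $\beta$ are positive and continuous for $t>0$, with $\eta$ and $\eta^2\beta^2$ integrable at $0$. As in [7], $H\in C^2(\mathbb R^N)$ and $x_t$ does not explode. We make two assumptions.

**(A1)** $H$ has finitely many points of local minimum. If $N\ge2$, it also has finitely many critical values.

**(A2)** $H$ is confining: $H(x)\to\infty$ as $|x|\to\infty$, and there are constants $b,b'>0$ and a nonnegative $F\in C^2$, also tending to infinity, such that
$$\nabla F\cdot\nabla H\ \ge\ b\,(F+|\Delta F|)-b'.$$

In [7] the critical set is described as the set of local minima, and these are assumed finite in number. A finite critical set satisfies (A1), however degenerate its points. Assumption (A2) holds when the bounds $|\partial H/\partial x_i|>c$ of [7] are imposed, with the inward sign, for large $|x_i|$. Without a sign the theorem is false. Section 3 proves both facts.

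## 2 Convergence To Critical Points

Let $\mathcal A_H=\{x:\nabla H(x)=0\}$. This set is compact, since $F\le b'/b$ on it.

**Theorem 1** *Assume (A1) and (A2), and suppose that $\beta(t)\sqrt{\eta(t)}$ has a limit in $[0,\infty]$. Then*

$$\lim_{t\to\infty}P_{0,x}\big(\operatorname{dist}(x_t,\mathcal A_H)<\epsilon\big)=1\quad\text{for all }\epsilon>0,\ x\in\mathbb R^N \tag{2}$$

*if and only if*

$$\int_0^\infty\eta(t)\,dt=\infty\quad\text{and}\quad\lim_{t\to\infty}\beta(t)\sqrt{\eta(t)}=0. \tag{3}$$

No monotonicity or rate of decay is required of the noise. After the time change, we prove sufficiency in Sections 2.2 and 2.3, and necessity in Section 2.4.

### 2.1 Change Of Time

Put $s=\int_0^t\eta$, $S=\int_0^\infty\eta$, $v_s=x_t$ and $\sigma(s)=\beta(t)\sqrt{\eta(t)}$. Then

$$dv_s=-\nabla H(v_s)\,ds+dM_s,\qquad 0\le s<S,$$

where $M_s$ is a Brownian motion evaluated at time $\int_0^s\sigma^2$. Condition (3) says that $S=\infty$ and $\sigma\to0$. Let $\phi_u$ be the flow of $-\nabla H$, which is $C^1$.

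Fix a compact set $D$ and $T,\rho>0$. Let $\psi$ be a continuous path in $D$ satisfying $\psi_u=v_s-\int_0^u\nabla H(\psi_r)\,dr+\xi_u$. Gronwall's inequality gives

$$\sup_{u\le T}|M_{s+u}-M_s-\xi_u|<\rho'\quad\Longrightarrow\quad\sup_{u\le T}|v_{s+u}-\psi_u|<\rho. \tag{4}$$

Here $\rho'=\min(\rho,1)e^{-\Lambda T}$, and $\Lambda$ is a Lipschitz constant of $\nabla H$ on the 1-neighborhood of $D$. The Gaussian maximal inequality, applied to each coordinate, gives

$$P\Big(\sup_{u\le T}|M_{s+u}-M_s|\ge\rho'\Big)\le 2N\exp\Big(-\frac{\rho'^2}{2N\int_s^{s+T}\sigma^2}\Big). \tag{5}$$

### 2.2 Leaving And Entering Traps

Assume (3), and choose $s_0$ with $\sigma^2\le2b$ on $[s_0,\infty)$. By (A2), the drift of $F(v_s)$ is then at most $b'-bF(v_s)$. Itô's formula, localization and Fatou's lemma give $E[F(v_s)\mid v_{s_0}]\le F(v_{s_0})+b'/b$. Hence the laws of $v_s$ are tight. Using (4) with $\xi=0$ and (5), we obtain, for each $T$,

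$$\sup_{u\le T}|v_{n+u}-\phi_u(v_n)|\to0\quad\text{in probability as }n\to\infty. \tag{6}$$

Call a bounded open set $U$ a *trap* if $\phi_1(\overline U)\subset U$. If $h$ is not a critical value, then $\{H<h\}$ is a trap. Such $h$ are dense, by (A1) when $N\ge2$, and by Sard's lemma (the critical values of a $C^1$ function on $\mathbb R$ form a null set) when $N=1$. Put

$$a_n=\int_n^{n+1}\sigma^2(s)\,ds,$$

so that $a_n>0$ and $a_n\to0$. Write $P_{n,w}$ for the law of $v$ started from $w$ at time $n$.

**Lemma 1** *(a) If $U$ is a trap and $\gamma>0$ is small enough, then for all large $n$,*
$$P(v_n\in U,\ v_{n+1}\notin U)\le e^{-\gamma/a_n}.$$

*(b) For each closed ball $Q$ there is a constant $L$, depending only on $Q$ and $H$, with the following property. Given $T\ge1$ and $\rho>0$, for all large $n$ and all $w,y\in Q$,*
$$P_{n,w}\big(|v_{n+T}-\phi_T(y)|<\rho\big)\ge\tfrac12e^{-L|y-w|^2/a_n}.$$

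**Proof** (a) Apply (4) and (5) with $T=1$, $\xi=0$, and $\rho$ the distance from $\phi_1(\overline U)$ to the complement of $U$.

(b) Slide from the orbit of $w$ to the orbit of $y$ by setting
$$\psi_u=\phi_u\big(w+\lambda(u)(y-w)\big),\qquad \lambda(u)=\frac1{a_n}\int_n^{n+\min(u,1)}\sigma^2 .$$
This path stays in a fixed sublevel set of $H$ and runs from $w$ to $\phi_T(y)$. It satisfies $\dot\psi=-\nabla H(\psi)+\dot\xi$, where $\xi_0=0$ and $\dot\xi_u=\dot\lambda(u)\,D\phi_u\,(y-w)$, the Jacobian being evaluated at a point of $Q$. If $L$ bounds $\|D\phi_u\|^2$ on $Q$ for $0\le u\le1$, then
$$I:=\int_0^T\frac{|\dot\xi_u|^2}{\sigma^2(n+u)}\,du\le\frac{L|y-w|^2}{a_n}.$$
Let $\tilde M_u=M_{n+u}-M_n$ and $Z=\int_0^T\sigma^{-2}(n+u)\,\dot\xi_u\cdot d\tilde M_u$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$. The Cameron–Martin formula states that
$$P(\|\tilde M-\xi\|_\infty<\rho')=e^{-I/2}\,E\big[e^{-Z};\ \|\tilde M\|_\infty<\rho'\big].$$
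By the symmetry $\tilde M\mapsto-\tilde M$ we may replace $e^{-Z}$ by $\cosh Z\ge1$. By (5), the right side is therefore at least $\frac12e^{-I/2}$ for large $n$. Now apply (4). ∎

The next lemma is deterministic and says where to aim the push in (b). It is needed only for $N\ge2$. Let $e_0<\dots<e_J$ be the critical values, and define the traps
$$U_j=\{H<(e_{j-1}+e_j)/2\},\qquad 1\le j\le J.$$

**Lemma 2** *Let $G$ be an open set containing the local minima, let $C=\{H\le R\}$, and let $\delta>0$. There is an integer $T\ge1$ such that, whenever*
$$x\in C,\qquad w\notin G,\qquad |w-\phi_T(x)|<1/T, \tag{7}$$
*there are $y$ and $j$ for which $|y-w|<\delta$, $x\notin U_j$, and $U_j$ contains the ball of radius $1/T$ about $\phi_T(y)$.*

**Proof** Along any bounded half-orbit, forward or backward, $H$ converges monotonically to a critical value, because $|\nabla H|^2$ is integrable along it.

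Suppose that for each $T$ some pair $(x_T,w_T)$ violates the lemma. Along a subsequence, $\phi_T(x_T)$ and $w_T$ converge to a point $z\in C\setminus G$. For each $u\ge0$, any limit point of $\phi_{T-u}(x_T)$ is mapped to $z$ by $\phi_u$. So the backward orbit of $z$ stays in $C$, and on it $H\le\limsup H(x_T)$. The limit $e_j$ of $H$ along this orbit thus satisfies
$$H(z)\le e_j\le\limsup H(x_T).$$

Since $z$ is not a local minimum, there is $y$ with $|y-z|<\delta$ and $H(y)<H(z)$. Then $H(\phi_T(y))$ decreases to a critical value below $e_j$, so $j\ge1$ and this value is at most $e_{j-1}$. This $y$ and this $j$ satisfy the conclusion for infinitely many $T$ in the subsequence, a contradiction. ∎

### 2.3 Sufficiency

The flow fixes every point of $\mathcal A_H$. By (6), it is therefore enough to prove that $\operatorname{dist}(v_n,\mathcal A_H)\to0$ in probability along the integers. There are two cases.

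**(I) $\sum_n e^{-\gamma/a_n}<\infty$ for every $\gamma>0$.** Take a countable dense set of noncritical values $h$. By Lemma 1(a) and the Borel–Cantelli lemma, almost surely $(v_n)$ leaves each trap $\{H<h\}$ only finitely often. Hence $H(v_n)$ converges almost surely, and the limit is finite by tightness. With (6), this gives $H(v_n)-H(\phi_1(v_n))\to0$ in probability. The function $H-H\circ\phi_1$ is continuous and is positive off $\mathcal A_H$, so tightness finishes this case.

**(II) The series diverges for some $\gamma>0$, and hence for all smaller ones.** Fix $\epsilon>0$. The local minima are finite in number, hence strict. About each minimum $z$ choose an open ball $O$ of radius less than $\epsilon$, and a noncritical $h$ with $H(z)<h<\min_{\partial O}H$. Then $O\cap\{H<h\}$ is a trap. The union $G$ of these sets is again a trap, and we show that $P(v_n\notin G)\to0$.

Choose $\gamma$ so small that $q_n=e^{-\gamma/a_n}$ has infinite sum and Lemma 1(a) applies to $G$ and, if $N\ge2$, to $U_1,\dots,U_J$. Fix $\theta>0$. For large $n$, let $W=\{m,\dots,n\}$ be the shortest block of integers ending at $n$ with $\sum_{k\in W}q_k\ge\theta$. Since $\sum q_k=\infty$ and $q_k\to0$, we have $m\to\infty$ and

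$$\sum_{k\in W}q_k\to\theta,\qquad\sum_{k\in W}\sqrt{q_k}\ \ge\ \frac{\theta}{\max_{k\in W}\sqrt{q_k}}\to\infty. \tag{8}$$

Let $p_n=P(v_k\notin G\text{ for all }k\in W)$. If $v_n\notin G$, then during $W$ the sequence either avoids $G$ or leaves it. So $P(v_n\notin G)\le p_n+\theta+o(1)$. As $\theta$ is arbitrary, it remains to show that

$$\limsup_{n\to\infty}p_n\le2\theta. \tag{9}$$

*Proof of (9) for $N\ge2$.* Choose $C=\{H\le R\}$ with $P(v_k\notin C)\le\theta$ for all $k$. Take $L$ from Lemma 1(b) for a ball containing the 2-neighborhood of $C$. Then take $\delta\in(0,1]$ with $L\delta^2\le\gamma/2$, and finally $T$ from Lemma 2.

Let $n$ be large and $k\in W$. By (6), the pair $(x,w)=(v_{k-T},v_k)$ satisfies (7) with probability at least $p_n-2\theta$. Apply the Markov property at time $k$, Lemma 2, and Lemma 1(b) with $\rho=1/T$. This gives

$$\tfrac12\sqrt{q_k}\,(p_n-2\theta)\le\sum_{j=1}^JP(v_{k-T}\notin U_j,\ v_{k+T}\in U_j).$$

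Sum over $k\in W$. Each event on the right requires an entrance of the sequence into $U_j$ between times $m-T$ and $n+T$, and each entrance serves at most $2T$ values of $k$. The number of these entrances exceeds the number of exits by at most one. By Lemma 1(a) and (8), the expected number of exits is at most $2\theta$ for large $n$. Therefore

$$(p_n-2\theta)\sum_{k\in W}\sqrt{q_k}\le4TJ(1+2\theta).$$

The right side does not depend on $n$, so (8) gives (9).

*Proof of (9) for $N=1$.* Here there may be infinitely many critical values, but the process hits a minimum outright. Since $a_k\ge\sqrt{q_k}$ for large $k$, (8) gives $V:=\int_m^n\sigma^2\to\infty$. The local minima cut the line into finitely many intervals, none with a local minimum in its interior.

On a bounded interval of length $\ell$, the function $H$ rises to a maximum at some point $z$ and then falls. So $(v_s-z)^2-\int_m^s\sigma^2$ is a submartingale until $v$ leaves the interval. By optional stopping, the probability of staying inside throughout $[m,n]$ is at most $\ell^2/V$.

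On the unbounded interval $(z,\infty)$ we have $H'\ge0$, so staying inside forces $M_s-M_m>z-v_m$ for all $s\in[m,n]$. The probability of this tends to zero, because $v_m$ is tight and $V\to\infty$. The other unbounded interval is symmetric.

Thus $v$ hits a local minimum during $[m,n]$ with probability tending to one. By the strong Markov property, (4) and (5), it then stays in $G$ for one unit of time, again with probability tending to one. That unit contains an element of $W$, so $p_n\to0$.

This completes the proof that (3) implies (2).

### 2.4 Necessity

In place of (A1) and (A2), this part needs only that $\mathcal A_H$ is bounded. Assume (2), and take a compactly supported $f\in C^2$ equal to $|x|^2$ near $\mathcal A_H$. On $\mathcal A_H$ we have $\nabla f\cdot\nabla H=0$ and $\Delta f=2N$. Itô's formula and (2) therefore give, as $s\uparrow S$,

$$\frac{d}{ds}Ef(v_s)=-E(\nabla f\cdot\nabla H)(v_s)+\frac{\sigma^2(s)}2E\Delta f(v_s)=o(1)+(N+o(1))\,\sigma^2(s). \tag{10}$$

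If $S=\infty$, the boundedness of $f$ forces the limit of $\sigma$ to be zero, and (3) holds.

Suppose instead that $S<\infty$. Then (10) and the boundedness of $f$ give $\int_0^S\sigma^2<\infty$. So $M$ is a Brownian motion run for a finite time, and it stays in any given ball about $0$ with positive probability. Start from a point $x\notin\mathcal A_H$ close enough to $\mathcal A_H$ that its orbit exists on $[0,S]$. By uniqueness for the ODE, this piece of orbit is at distance $2\rho>0$ from $\mathcal A_H$. By (4), with positive probability $\operatorname{dist}(v_s,\mathcal A_H)>\rho$ for all $s<S$. This contradicts (2), and Theorem 1 is proved. ∎

## 3 The Assumption At Infinity

### 3.1 With Inward Drift

Let $K,c>0$. Let $g$ be smooth, even, nondecreasing on $[0,\infty)$, zero on $[-K,K]$, and equal to $e^{|u|}$ for large $|u|$. Direct differentiation shows that each of the following conditions implies (A2).

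- $\operatorname{sgn}(x_i)\,\partial H/\partial x_i>c$ whenever $|x_i|>K$, for each $i$. Take $F=\sum_ig(x_i)$.
- $x\cdot\nabla H>c|x|$ for $|x|>K$. Take $F=g(|x|)$.
- $H\to\infty$, and for $|x|>K$ we have $|\nabla H|>c$ and $\Delta H=O(|\nabla H|^2)$. Take $F=e^H$.

The function $F$ was used only to show that $\mathcal A_H$ is bounded and that the process is tight. When $\mathcal A_H$ is bounded, tightness is itself a consequence of (2).

### 3.2 Without Inward Drift

The printed assumption of [7] is that $|\partial H/\partial x_i|>c$ for all $i$ when $|x|>K$. If $N\ge2$, this region is connected, so $\partial H/\partial x_1$ has one sign on it. After a reflection, $\partial H/\partial x_1<-c$ on the half-space $x_1>K$. The same holds for $N=1$, unless the drift points inward at both ends of the line.

Under (3), $M_s/s\to0$ almost surely. If the first coordinate $x_1$ of the starting point is large, then with positive probability $x_1+cs+M^1_s>K$ for all $s$. On this event
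$$v^1_s\ge x_1+cs+M^1_s\to\infty,$$
so (2) fails.

Hence the printed sufficiency statement can hold only for $N=1$ with inward drift. Theorem 1 covers that case with no further assumption. Section 2.4 proves necessity under the printed assumptions in every dimension.

## 4 Discussion

Under (A1) and (A2), the criterion of [7] follows from a comparison of two rates. Exits from a trap occur at rate at most $q_n$, while any probability left away from the local minima produces entrances at rate at least of order $\sqrt{q_n}$. Entrances and exits must balance, so that probability vanishes when $\sum q_n=\infty$. When all such series converge, the Borel–Cantelli lemma suffices. No quasipotentials, exit time asymptotics, invariant measures or transition densities are needed.

We make no claim of sufficiency for potentials with infinitely many critical values when $N\ge2$. The statements in [7] on non-gradient drifts and on global minima are also outside the scope of this paper.
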